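\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\FG}{\mathcal{F}_{\mathcal{G},\gamma}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\MC}{\mathcal{M}_C}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ku}{\overline{\kappa}}
\newcommand{\kl}{\underline{\kappa}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sample Complexity of Smooth Multi-category Classifiers:\\ a Threshold at Two Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the capacity of a margin classifier grows with the number $C$ of categories when each of its $C$ scores ranges freely over the unit H\"older ball of order $s$ on $[0,1]^d$. Musayeva's decomposition bounds the fat-shattering dimension of the truncated margin class by $O(C\ln^2 C)$ times that of one score class. We show that this factor can be replaced by a constant if and only if $s\le2$. For $s>2$, the optimal exponent $\kappa$ of $C$ satisfies
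$$
\frac{(d+2)(s-2)}{(d+2)(s-2)+6}\le\kappa\le\frac{d(s-2)}{d(s-2)+2}.
$$
Thus $\kappa=1-2/s$ on the line, and both $\kappa$ and $1-\kappa$ are determined within a factor of three in every dimension. A power of $C$ can always be saved, but for every $s>2$ this power tends to zero as $d$ grows. The same exponents bound the sample complexity, and the lower bound applies to every learning rule. The upper bound uses the complexity of envelopes of polynomials. The lower bound uses an arrangement of hyperplanes built from a number field.
\end{abstract}

\section{Introduction}

A multi-category margin classifier computes one score per category and is assessed by the gap between the correct score and the best other one. Risk bounds for such classifiers usually rely on a \emph{decomposition}, which bounds the capacity of the class of gaps in terms of that of a single score class. For the fat-shattering dimension, Duan \cite{Duan12} gave a decomposition in which the scale shrinks with the number $C$ of categories. Musayeva \cite{Mus20} removed $C$ from the scale and obtained a factor $O(C\ln^2C)$, which carries over to the sample complexity. Attias and Kontorovich \cite{AttKon24} lowered the power of the logarithm to any number above one, for general Lipschitz aggregations, and Aiyer et al.\ \cite{Aiy26} recently determined the scale at which such aggregations preserve uniform convergence. All these bounds are at least linear in $C$. Lower bounds that are at least linear are known for maxima of affine functions \cite{AttKon24,CsiMusKup19} and for the Rademacher complexity of untruncated margin classes \cite{MaxRes16}.

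The paper \cite{Mus20} ends by proposing to use the regularity of the scores to improve the dependency on $C$. We ask how large such an improvement can be. We measure regularity on the H\"older scale: every score has smoothness $s$ on $[0,1]^d$, and no constraint couples different scores. For $s\ge1$ these scores are of bounded variation, as assumed in \cite{Mus20}. One score class has fat-shattering dimension of order $\epsilon^{-d/s}$ at scale $\epsilon$, so Theorem~3 of \cite{Mus20} bounds the dimension of the truncated margin class by $O(C\epsilon^{-d/s}\ln^2(C/\epsilon))$. The closest improvement that we know of concerns Lipschitz scores, for which Kontorovich and Weiss \cite{KonWei14} obtained a risk bound logarithmic in $C$.

We find that the answer changes at $s=2$. For $s\le2$ the dimension is of order $\epsilon^{-d/s}$, whatever the number of categories. For $s>2$ it grows polynomially with $C$, and eventually saturates at order $\epsilon^{-d/2}$. Put
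\begin{align}
\kl=\frac{(d+2)(s-2)}{(d+2)(s-2)+6},\qquad \ku=\frac{d(s-2)}{d(s-2)+2}. \label{eq:exponents}
\end{align}
Our two main results say that, for $s>2$ and any $\eta>0$, the dimension is $O(C^{\ku+\eta}\epsilon^{-d/s})$ at all scales, and $\Omega(C^{\kl-\eta}\epsilon^{-d/s})$ once $\epsilon$ is below an explicit negative power of $C$. The first result improves the decomposition of \cite{Mus20} by a power of $C$ and removes its logarithms of $1/\epsilon$. The second shows that no exponent below one works in all dimensions, even for $s$ barely above two. For $d=100$, for instance, the exponent is $0$ at $s=2$ and lies between $0.94$ and $0.99$ at $s=3$. The exponents in \eqref{eq:exponents} agree for $d=1$. For $d\ge2$ we do not determine the exact exponent.

The upper bounds reduce to the metric entropy of maxima of $C$ smooth functions. For $s\le2$ this entropy is essentially known: it follows from Bronshtein's theorem on convex functions, as Hundrieser, Staudt and Munk \cite{HunStaMun24} showed for potentials in optimal transport. For $s>2$ we use an induction on scales, in which each step combines Sharir's bound on envelopes \cite{Sha94} with random sampling in the manner of Clarkson and Shor \cite{ClaSho89}. The lower bound needs many hyperplanes, each carrying a well-spread set of points that all the others avoid. With one point on each line of the plane, this is the minimal distance problem studied by Cohen, Pohoata and Zakharov \cite{CohPohZak25}. From the constructions for that problem \cite{HunPohVerZha26,Poh26} we borrow the use of tangents to a parabola over a number field of large degree. Our version repeats the configuration quasi-periodically along every hyperplane.

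Section~\ref{sec:prelim} fixes the notation and states the results that we quote. Section~\ref{sec:reduction} contains the reduction to maxima and a bound free of $C$. Section~\ref{sec:upper} proves the sublinear upper bound. Section~\ref{sec:lower} gives the lower bounds and the sample complexity estimates, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\mathcal{X}=[0,1]^d$ and $\mathcal{Y}=\{1,\dots,C\}$ with $C\ge3$. Given a class $\mathcal{G}_0$ of real functions on $\mathcal{X}$, let $\mathcal{G}=\mathcal{G}_0^C$. For $g\in\mathcal{G}$ and $\gamma\in(0,1]$, the margin function and its truncation are
$$
f_g(x,y)=\frac12\Big(g_y(x)-\max_{k\ne y}g_k(x)\Big),\qquad f_{g,\gamma}=\max(0,\min(\gamma,f_g)).
$$
We write $\FG=\{f_{g,\gamma}:g\in\mathcal{G}\}$. The truncated hinge loss of $g$ is $1-f_{g,\gamma}/\gamma$. Its mean under a distribution $P$ on $\mathcal{X}\times\mathcal{Y}$ is denoted by $L_\gamma(g)$, and its average over $n$ independent draws from $P$ by $L_{\gamma,n}(g)$. We also use the class of maxima
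$$
\MC=\Big\{\max_{1\le k\le C}g_k: g\in\mathcal{G}\Big\}.
$$
Since scores may be repeated, $\MC$ contains the maxima of fewer than $C$ scores as well.

A class $\mathcal{F}$ \emph{$\epsilon$-shatters} the points $z_1,\dots,z_n$ if there are reals $w_i$ such that, for every $\sigma\in\{-1,1\}^n$, some $f\in\mathcal{F}$ satisfies $\sigma_i(f(z_i)-w_i)\ge\epsilon$ for all $i$. The largest such $n$ is the \emph{fat-shattering dimension} $d_{\mathcal{F}}(\epsilon)$. The covering number $\cN(\epsilon,\mathcal{F})$ is the least number of closed balls of radius $\epsilon$ in the supremum norm, with arbitrary centres, that cover $\mathcal{F}$. Its logarithm is the metric entropy. We write $\|\cdot\|_Q$ for the supremum norm on a set $Q$, and $|\cdot|$ for the Euclidean norm.

For $s>0$, put $p=\lceil s\rceil-1$ and
$$
\|g\|_s=\max_{|\alpha|\le p}\sup_x|\partial^\alpha g(x)|+\max_{|\alpha|=p}\sup_{x\ne x'}\frac{|\partial^\alpha g(x)-\partial^\alpha g(x')|}{|x-x'|^{s-p}},
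$$
where $|\alpha|$ is the order of the multi-index $\alpha$. Let $\Hs$ be the unit ball of this norm on $[0,1]^d$. Unless stated otherwise, $\mathcal{G}_0=\Hs$. Adding $1$ to all scores makes them nonnegative, as in \cite{Mus20}, and does not change the margins. Two elementary facts about functions on $\mathbb{R}^d$ will be used: $\|m^{-s}\varphi(m\,\cdot)\|_s\le\|\varphi\|_s$ for $m\ge1$, and $\|\sum_i\varphi_i\|_s\le2\max_i\|\varphi_i\|_s$ when the $\varphi_i$ have disjoint supports.

The letter $K$ denotes constants that may change from line to line. They depend only on $d$, $s$ and, where it appears, $\eta$. In particular they never depend on $C$, $\epsilon$ or $\gamma$. We write $u\asymp v$ if $u/K\le v\le Ku$. We rely on three classical results.
\begin{itemize}
\item[(A)] (Kolmogorov and Tikhomirov \cite{KolTih61}.) For all $\epsilon>0$, $\ln\cN(\epsilon,\Hs)\le K\epsilon^{-d/s}$.
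\item[(B)] (Bronshtein \cite{Bro76}.) The convex functions on $[0,1]^d$ that are bounded by $B$ and $B$-Lipschitz have metric entropy at most $K(B/\epsilon)^{d/2}$ at scale $\epsilon$.
\item[(C)] (Sharir \cite{Sha94}; see \cite{ShaAga95} for $i=1$.) Let $1\le i\le d$ and $\eta>0$. Let $P_1,\dots,P_r$ be polynomials of degree at most $p$ on $\mathbb{R}^i$ in general position, meaning that their coefficients are algebraically independent. Then their upper envelope has at most $Kr^{i+\eta}$ faces. In particular, the sets $\{P_j>\max_{l\ne j}P_l\}$ have at most $Kr^{i+\eta}$ connected components in total.
\end{itemize}

\section{Reduction to Maxima of Scores}\label{sec:reduction}

Truncation is what makes a sublinear bound possible. If $g_1\equiv1$, then $f_g(x,y)=(g_y(x)-1)/2$ for all $y\ne1$, so the untruncated class contains $C-1$ independent copies of the score class. Product covers, as used in \cite{Mus20}, also cover the untruncated class and therefore cannot give less than a linear dependency. A truncated margin function only sees the two largest scores at each point, and the next lemma takes advantage of this.

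\begin{lemma}\label{lem:reduction}
For any class $\mathcal{G}_0$, any $\gamma\in(0,1]$ and any $\epsilon>0$,
\begin{align}
d_{\FG}(\epsilon)&\le16\ln\cN(\epsilon/2,\MC),\label{eq:red-fat}\\
\ln\cN(\epsilon,\FG)&\le2\lceil\log_2C\rceil\ln\cN(\epsilon,\MC).\label{eq:red-ent}
\end{align}
\end{lemma}
\begin{proof}
Let the points $z_i=(x_i,y_i)$, $1\le i\le n$, be $\epsilon$-shattered with witnesses $w_i$. Necessarily $\epsilon\le w_i\le\gamma-\epsilon$. Draw $\chi$ uniformly among the non-constant maps $\mathcal{Y}\to\{-1,1\}$. It separates any two given categories with probability at least $1/2$. For each $\sigma\in\{-1,1\}^n$, fix a $g$ that realizes $\sigma$ and put
$$
U_{\pm}=\max_{k:\,\chi(k)=\pm1}g_k\in\MC,\qquad h(x,y)=\frac{\chi(y)}2\big(U_+(x)-U_-(x)\big).
$$
If $\sigma_i=1$, then $h(z_i)\ge f_g(z_i)\ge w_i+\epsilon$. If $\sigma_i=-1$, let $k$ maximize $g_k(x_i)$ among $k\ne y_i$. Whenever $\chi(k)\ne\chi(y_i)$, we have $h(z_i)\le\max(0,f_g(z_i))\le w_i-\epsilon$.

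Replace $U_\pm$ by centres of a fixed minimal $\epsilon/2$-cover of $\MC$. This turns $h$ into a function $\tilde h$ within $\epsilon/2$ of $h$. Let $v_i=1$ if $\tilde h(z_i)>w_i$, and $v_i=-1$ otherwise. Then $\mathbb{E}_\chi\sigma_iv_i$ equals $1$ if $\sigma_i=1$ and is nonnegative otherwise. Hence some $\chi$ satisfies $\mathbb{E}_\sigma\langle\sigma,v\rangle\ge n/2$ for uniform $\sigma$. For this $\chi$, the vector $v$ takes at most $\cN(\epsilon/2,\MC)^2$ values. The maximal inequality for finitely many Rademacher sums gives $n/2\le(4n\ln\cN(\epsilon/2,\MC))^{1/2}$, which is \eqref{eq:red-fat}.

For \eqref{eq:red-ent}, let $k[i]$, $1\le i\le\lceil\log_2C\rceil$, be the binary digits of $k-1$. Put $U_{i,e}=\max\{g_k:k[i]=e\}\in\MC$ for $e\in\{0,1\}$. Then
$$
\max(0,f_g(x,y))=\frac12\Big(\max_{i,e}U_{i,e}(x)-\max_iU_{i,1-y[i]}(x)\Big).
$$
Changing each $U_{i,e}$ by at most $\epsilon$ changes the right-hand side, and hence its truncation, by at most $\epsilon$.
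\end{proof}

The following estimate is a version of the one in \cite{HunStaMun24}. We include the short proof.

\begin{lemma}\label{lem:convex}
For all $s>0$, all $C$ and all $\epsilon>0$, $\ln\cN(\epsilon,\MC)\le K\epsilon^{-d/\min(s,2)}$.
\end{lemma}
\begin{proof}
Since $\Hs\subseteq K\mathcal{H}^2$ for $s>2$, we may assume $s\le2$, and also $\epsilon\le1$. Put $\lambda=\epsilon^{1-2/s}\ge1$. The Taylor polynomial $T_zg$ of degree $p$ of $g\in\Hs$ at $z$ is affine, and for a constant $K'$,
$$
|g(x)-T_zg(x)|\le K'|x-z|^s\le K'\epsilon+K'\lambda|x-z|^2.
$$
Given $\Phi=\max_kg_k$, let $\Psi(x)=\sup_{k,z}\big(T_zg_k(x)-K'\lambda|x-z|^2\big)$. Then $\Phi\le\Psi\le\Phi+K'\epsilon$. The function $\Psi(x)+K'\lambda|x|^2$ is a supremum of affine functions with coefficients bounded by $K\lambda$. By (B), the entropy of $\MC$ at scale $(K'+1)\epsilon$ is at most $K(\lambda/\epsilon)^{d/2}=K\epsilon^{-d/s}$.
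\end{proof}

Together, the two lemmas give a bound in which the number of categories does not appear.

\begin{corollary}\label{cor:free}
For all $s>0$, all $C$, all $\gamma\in(0,1]$ and all $\epsilon>0$, $d_{\FG}(\epsilon)\le K\epsilon^{-d/\min(s,2)}$.
\end{corollary}

\begin{remark}
The unit ball of the Gaussian kernel space of width $w\le1$, considered in Remark~2 of \cite{Mus20}, is contained in $Kw^{-2}\mathcal{H}^2$. For Gaussian kernel machines we therefore get $d_{\FG}(\epsilon)\le Kw^{-d}\epsilon^{-d/2}$ for every $C$.
\end{remark}

\section{Bound on Metric Entropy of Maxima of Smooth Functions}\label{sec:upper}

In this section $s>2$. Corollary~\ref{cor:free} then makes no use of the extra smoothness, whereas (A) uses it at the price of a factor $C$. We combine the two as follows. Scores that nearly coincide on a cube are handled together by Lemma~\ref{lem:convex}. Among scores that are far apart, a typical one comes close to the maximum in roughly as few subcubes as a hypersurface would meet, and it need not be described elsewhere.

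Divide $[0,1]^d$ into $b^d$ closed subcubes of side $1/b$. Given finitely many polynomials, call a set \emph{contested} if none of them is maximal at all points of the set.

\begin{lemma}\label{lem:contested}
Let $\eta>0$ and $r\le b$. For any $r$ polynomials of degree at most $p$, the number of contested subcubes is at most $Kr^{1+\eta}b^{d-1}$, where $K$ does not depend on $r$ or $b$.
\end{lemma}
\begin{proof}
A contested subcube stays contested under small changes of the coefficients, so we may assume that the coefficients are algebraically independent. The same then holds for the restrictions of the polynomials to every flat spanned by a face of a subcube, because these flats are rational. In particular these restrictions are distinct, and each vertex of the grid has a unique maximal polynomial.

In a contested subcube, choose a contested face $F$ of least dimension $i$. Then $i\ge1$. Let $E$ be the flat spanned by $F$, and call the connected components of the sets $E\cap\{P_j>\max_{l\ne j}P_l\}$ \emph{cells}.

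If $i=1$, the relative interior of $F$ contains an endpoint of a cell. If $i\ge2$, each facet of $F$ has a polynomial that is maximal on it. Adjacent facets share a vertex, so a single $P_k$ is maximal on the whole relative boundary of $F$. As $F$ is contested and ties are nowhere dense in $E$, some $P_j$ with $j\ne k$ is strictly maximal at a point of $F$. The cell of this point avoids the relative boundary of $F$, and so lies in its relative interior.

In both cases (C) shows that $E$ contains at most $Kr^{i+\eta}$ of the chosen $i$-dimensional faces. There are $\binom di(b+1)^{d-i}$ flats of dimension $i$, and a face belongs to at most $2^d$ subcubes. The total is at most $K\sum_{i=1}^dr^{i+\eta}b^{d-i}\le Kr^{1+\eta}b^{d-1}$.
\end{proof}

Scores are only approximately polynomial, so we need a version that tolerates errors. Given $P_1,\dots,P_N$, call the index $k$ \emph{active} in a subcube $q$ if $P_k(x)\ge\max_jP_j(x)-1$ for some $x\in q$. Let $a_q$ be the number of indices active in $q$. By equivalence of norms, there is $\Lambda=\Lambda(b,d,p)$ such that a polynomial of degree at most $p$ that is bounded by $2$ on a subcube is bounded by $\Lambda$ on $[0,1]^d$. Call $j$ and $k$ \emph{close} if $\|P_j-P_k\|_{[0,1]^d}\le\Lambda$. Every index is close to itself.

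\begin{lemma}\label{lem:thinning}
For each $\eta>0$ there is $K_1\ge1$ such that the following holds for every power of two $b\ge16$. If $P_1,\dots,P_N$ have degree at most $p$ and every index is close to at most $N/b^3$ indices, then
$$
\sum_qa_q\le K_1b^{d-1+\eta}N.
$$
\end{lemma}
\begin{proof}
Fix $r\in\{2,4,8,\dots,b\}$. Draw $r$ indices independently and uniformly. To each polynomial drawn, add an independent constant, equal to $0$ or $2$ with probability $1/2$. We claim that a subcube $q$ with $a_q\ge N/r$ is contested for the shifted sample with probability at least $1/72$.

Each half of the sample contains an index active in $q$ with probability at least $1-e^{-1/2}>1/3$. The probability that some two draws are close is at most $r^2/(2b^3)\le1/18$. So, with probability at least $1/9-1/18=1/18$, two draws are active in $q$ and no two draws are close. Fix such a sample.

If the shifted $P_l$ is maximal on all of $q$, then $P_l\ge P_j-2$ on $q$ for every sampled $j$. At most one sampled $l$ has the latter property, since two of them would be close, and this property does not involve the shifts. If there is no such $l$, then $q$ is contested. Otherwise, choose a sampled active index $k\ne l$. With probability $1/4$, $P_k$ is shifted by $2$ and $P_l$ by $0$. Since $P_k+2>P_l$ somewhere in $q$, the subcube is then contested. This proves the claim.

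Taking expectations in Lemma~\ref{lem:contested}, we see that at most $Kr^{1+\eta}b^{d-1}$ subcubes have $a_q\ge N/r$. Those with $N/r\le a_q\le2N/r$ thus contribute at most $Kr^\eta b^{d-1}N$ to the sum. Those with $a_q<N/b$ contribute at most $b^{d-1}N$. Summing over $r$ completes the proof.
\end{proof}

\begin{theorem}\label{theo:upper}
Let $s>2$ and $\eta>0$. For all $C$, all $\gamma\in(0,1]$ and all $\epsilon>0$, each of the quantities $\ln\cN(\epsilon,\MC)$, $\ln\cN(\epsilon,\FG)$ and $d_{\FG}(\epsilon)$ is at most
$$
KC^{\ku+\eta}\epsilon^{-d/s}.
$$
\end{theorem}
\begin{proof}
Since $\eta$ is arbitrary, Lemma~\ref{lem:reduction} shows that it suffices to bound the entropy of $\MC$ at scale $K\epsilon$ by $KC^{\ku+2\eta}\epsilon^{-d/s}$, for $\epsilon\le1$ and $\eta<1/2$. Put $\omega=d(s-2)/2$, so that $\ku=\omega/(1+\omega)$. Fix a power of two $b\ge16$ with $b^\eta\ge K_1$. From now on, constants may depend on $b$.

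The cubes of \emph{level} $j$ are the $b^{dj}$ grid cubes of side $b^{-j}$. Let $J\ge0$ be the least integer with $b^{-sJ}\le\epsilon$, and let $m\ge0$ be the largest integer with $b^m\le C^{1/(1+\omega)}$. If $m>J$, then
$$
\epsilon^{-d/2}=\epsilon^{-d/s}\epsilon^{-\omega/s}\le\epsilon^{-d/s}b^{\omega J}\le\epsilon^{-d/s}C^{\ku},
$$
and Lemma~\ref{lem:convex} suffices. So assume that $j_0=J-m\ge0$. We describe $\Phi=\max_kg_k$ by a finite amount of data. The \emph{cost} of an item is the logarithm of the number of values it can take, given the earlier items.

\smallskip
1) \emph{Local polynomials.} Let $Q=x_Q+t[0,1]^d$ be a cube of some level and let $g\in\Hs$. Take the Taylor polynomial of degree $p$ of $u\mapsto g(x_Q+tu)$ at $0$, and round its coefficients to $t^s\mathbb{Z}$. Denote the result, viewed as a function on $Q$, by $P_Qg$. By Taylor's theorem there is a constant $K_0\ge1$ with
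\begin{align}
t^{-s}(g-P_Qg)(x_Q+t\,\cdot)\in K_0\Hs.\label{eq:taylor}
\end{align}
A ball of radius $Kt^s$ for $\|\cdot\|_Q$ contains a bounded number of rounded polynomials. This has two consequences. First, given $P_Qg$, the polynomial $P_qg$ for a child $q$ of $Q$ has cost at most $K$. Second, all the $P_Qg$ of level $j_0$ together have cost at most $Kb^{dj_0}$: we specify $g$ within $b^{-sj_0}$ by (A), after which each cube has bounded cost.

\smallskip
2) \emph{Lists and clusters.} We attach a list $S_Q\subseteq\mathcal{Y}$ to each cube of level $j_0,\dots,J$, starting with $S_Q=\mathcal{Y}$ at level $j_0$. Let $Q$ have level less than $J$ and side $t$, and put $N=|S_Q|$. We apply the notions ``close'' and ``active'' to the polynomials $P_Qg_k/(2K_0t^s)$, transported to the unit cube.

As long as some remaining index $k\in S_Q$ is close to more than $N/b^4$ remaining indices, take the least such $k$ and remove all these indices. We call them a \emph{cluster} of $Q$ with centre $k$. At most $b^4$ clusters are removed. Let $S'$ be the set that remains. For each child $q$ of $Q$, let $S_q$ consist of the indices active in $q$ for the family indexed by $S'$. The clusters and the lists $S_q$ are determined by the polynomials $P_Qg_k$, $k\in S_Q$.

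If $|S'|\le N/b$, then $\sum_q|S_q|\le b^{d-1}N$. Otherwise $N/b^4\le|S'|/b^3$, and Lemma~\ref{lem:thinning} applies to $S'$. In both cases $\sum_q|S_q|\le b^{d-1+2\eta}N$. By induction,
\begin{align}
\sum_{Q\text{ of level }j}|S_Q|\le Cb^{dj_0}\,b^{(d-1+2\eta)(j-j_0)}.\label{eq:lists}
\end{align}
By \eqref{eq:taylor}, an index that maximizes $g_k(x)$ over $S'$ at some $x\in q$ belongs to $S_q$. Therefore, on a cube $Q$ of level $J$, the function $\Phi$ is the maximum of those $g_k$ for which $k$ lies in $S_Q$ or in a cluster of an ancestor of $Q$.

\smallskip
3) \emph{Cost of the polynomials.} We record $P_Qg_k$ for all $k\in S_Q$, level by level. By step~1 and \eqref{eq:lists}, the total cost is bounded by a geometric sum dominated by its last term. It is at most
$$
KCb^{dJ}b^{-(1-2\eta)m}\le KC^{\ku+2\eta}b^{dJ}.
$$
These data determine all lists and clusters. On each cube $Q$ of level $J$, they also determine every $g_k$ with $k\in S_Q$ within $K_0\epsilon$.

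\smallskip
4) \emph{Cost of the clusters.} Consider a cluster with centre $k$ in a cube $Q$ of level $j$ and side $t$. By \eqref{eq:taylor} and the definition of closeness, $t^{-s}(g_l-P_Qg_k)(x_Q+t\,\cdot)\in K\Hs$ for each member $l$. The polynomial $P_Qg_k$ is already known. By Lemma~\ref{lem:convex}, we can specify the maximum of the cluster within $\epsilon$ on $Q$ at cost $K(t^s/\epsilon)^{d/2}\le Kb^{(J-j)sd/2}$, however many members it has. All clusters together cost at most
$$
K\sum_{j=j_0}^{J-1}b^{dj}b^{(J-j)sd/2}=Kb^{dJ}\sum_{j=j_0}^{J-1}b^{\omega(J-j)}\le Kb^{dJ}b^{\omega m}\le KC^{\ku}b^{dJ}.
$$

The data of steps 3 and 4 determine $\Phi$ within $K_0\epsilon$ everywhere. Since $b^{dJ}\le K\epsilon^{-d/s}$, the theorem follows.
\end{proof}

\section{Lower Bounds on Capacity and Sample Complexity Estimates}\label{sec:lower}

We prove the lower bounds for a stronger kind of shattering, a variant of the margin Natarajan dimension \cite{Gue07}. Let $\nu(\gamma)$ be the largest $n$ for which there are distinct points $x_1,\dots,x_n$ and labels $y_i^0\ne y_i^1$ with the following property: for every $\beta\in\{0,1\}^n$, some $g\in\mathcal{G}$ satisfies $f_g(x_i,y_i^{\beta_i})\ge\gamma$ for all $i$. At most one label has a positive margin at a given point. Considering the pairs $(x_i,y_i^0)$ with witnesses $w_i=\epsilon$, we get
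\begin{align}
d_{\FG}(\epsilon)\ge\nu(2\epsilon)\qquad\text{for }0<2\epsilon\le\gamma.\label{eq:nu}
\end{align}

\subsection{Hyperplanes with Private Points}

Each of our scores will be a quadratic ridge along a hyperplane, with small bumps on its crest. A bump decides the label at a point provided that all other hyperplanes stay away from this point.

\begin{lemma}\label{lem:transfer}
Let $s>0$ and $B,m\ge1$. Let $\ell_1,\dots,\ell_N$ be affine functions with coefficients bounded by $B$, and let $X_1,\dots,X_N\subseteq[-1,1]^d$ be finite. Suppose that, for each $k$, distinct points of $X_k$ are at distance at least $1/(Bm)$, and that on $X_k$
$$
\ell_k=0,\qquad \ell_j^2\ge B^{-2}m^{-s}\quad\text{for all }j\ne k.
$$
There is $K$, depending only on $d$, $s$ and $B$, such that for $C\ge2N$ and $\gamma\le m^{-s}/K$,
$$
\nu(\gamma)\ge\frac{\gamma^{-d/s}}{Km^d}\sum_{k=1}^N|X_k|.
$$
\end{lemma}
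\begin{proof}
The sets $X_k$ are disjoint. Fix a smooth $\psi:\mathbb{R}^d\to[0,1]$ with $\psi(0)=1$, supported in the open ball of radius $1/(2B)$. Index $2N$ of the categories by pairs $(k,e)$ with $e\in\{0,1\}$. For $\beta:\bigcup_kX_k\to\{0,1\}$, put
$$
G_{k,e}(u)=-\ell_k(u)^2+B^{-2}m^{-s}\sum_{x\in X_k:\,\beta(x)=e}\psi(m(u-x)),
$$
and give the other categories the score $0$. For fixed $k$, the bumps centred at the points of $X_k$ have disjoint supports. At $x\in X_k$, the score of $(k,\beta(x))$ is therefore $B^{-2}m^{-s}$, and all other scores are at most $0$. Multiply the scores by a fixed smooth function that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. The products have norm $\|\cdot\|_s$ at most $K$.

Now divide $[0,1]^d$ into $h^d$ cubes $Q$ of side $1/h$, with centres $c_Q$. On each $Q$, use these products composed with $x\mapsto4h(x-c_Q)$, with a separate choice of $\beta$ for each cube. After multiplication by $h^{-s}/K$, all scores lie in $\Hs$. We obtain $h^d\sum_k|X_k|$ points at which every choice of labels is realized with margin at least $(hm)^{-s}/K_2$, for a constant $K_2$. If $\gamma\le m^{-s}/K_2$, take $h=\lfloor(K_2\gamma)^{-1/s}/m\rfloor\ge1$.
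\end{proof}

On the line, one can take $N=\lfloor C/2\rfloor$, $X_k=\{k/N\}$, $\ell_k(x)=x-k/N$ and $m=N^{2/s}$. This already gives
\begin{align}
\nu(\gamma)\ge C^{1-2/s}\gamma^{-1/s}/K\qquad\text{for }d=1\text{ and }\gamma\le1/(KC^2).\label{eq:line}
\end{align}
Parallel hyperplanes give the same power of $C$ in every dimension. To do better, we let the hyperplanes cross, and use a congruence to keep them away from each other's points.

\begin{lemma}\label{lem:field}
For every integer $D\ge2$ there is $B=B(d,D)\ge1$ with the following property. For all integers $A,m\ge1$, there are affine functions $\ell_1,\dots,\ell_N$ with coefficients bounded by $B$, and sets $X_1,\dots,X_N\subseteq[-1,1]^d$, such that
\begin{itemize}
\item[(i)] $mA^{(d+2)D-2}/B\le N\le mA^{(d+2)D}$;
\item[(ii)] each $X_k$ consists of $m^{d-1}$ points at mutual distances at least $1/(Bm)$;
\item[(iii)] on $X_k$ we have $\ell_k=0$, and $|\ell_j|\ge1/(BmA^{3D})$ for all $j\ne k$.
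\end{itemize}
\end{lemma}
\begin{proof}
In this proof, constants depend on $d$ and $D$.

\smallskip
1) \emph{The ring.} Let $\vartheta=2^{1/D}$ and $\mathcal{O}=\mathbb{Z}[\vartheta]\subset\mathbb{R}$. For $z\in\mathcal{O}$, let $|z|_*$ be the largest modulus of the images of $z$ under the $D-1$ other complex embeddings of $\mathbb{Q}(\vartheta)$. This quantity is subadditive and submultiplicative. The norm of a nonzero algebraic integer is a nonzero integer, so
\begin{align}
|z|\ge|z|_*^{-(D-1)}\qquad\text{for all }z\in\mathcal{O}\setminus\{0\}.\label{eq:liouville}
\end{align}
The embeddings together realize $\mathcal{O}$ as a full lattice in $\mathbb{R}\times\mathbb{R}^{D-1}$, where the first coordinate is $z$ itself and $|\cdot|_*$ is a norm on the second factor. A full lattice has finite covering radius. Hence there are a constant $\rho>0$ and elements $t_1,\dots,t_m\in\mathcal{O}$ with $|t_i-3\rho i|\le\rho$ and $|t_i|_*\le\rho$. They are at mutual distances at least $\rho$.

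Let $\pi(z)\in\mathbb{Z}$ be the coefficient of $\vartheta^{D-1}$ in $z$, with respect to the basis $1,\vartheta,\dots,\vartheta^{D-1}$, and put $M=dDA^2$. A symmetric convex body of volume $V$ contains at least $V/K$ lattice points, by the averaging argument of Minkowski's theorem. So at least $mA^{3D}/K$ elements of $\mathcal{O}$ satisfy $|z|\le mA^3$ and $|z|_*\le A^3$. By the pigeonhole principle, we can choose a set $Z$ of such elements, all with the same value of $\pi(z)$ modulo $M$, such that
$$
mA^{3D-2}/K\le|Z|\le mA^{3D}.
$$

2) \emph{The configuration.} Let $a=(a_{ij})$ range over the arrays with entries in $\{1,\dots,A\}$, where $1\le i\le d-1$ and $0\le j\le D-1$. For $d=1$ there is one array, the empty one. Define $\hat a,\check a\in\mathcal{O}^{d-1}$ by
$$
\hat a_i=\sum_ja_{ij}\vartheta^j,\qquad\check a_i=\sum_ja_{ij}\vartheta^{D-1-j}.
$$
The number $\pi(\vartheta^{j}\vartheta^{D-1-j'})$ is $1$ if $j=j'$ and $0$ otherwise. Hence, for any two arrays,
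$$
\pi(\hat a'\cdot\check a)=\langle a',a\rangle=\sum_{i,j}a'_{ij}a_{ij}.
$$
For each array $a$ and each $z\in Z$, define an affine function on $\mathbb{R}^{d-1}\times\mathbb{R}$ and a set of points by
\begin{align*}
H_{a,z}(u,v)&=v-2\hat a\cdot u+|a|^2\vartheta^{D-1}-z,\\
Y_{a,z}&=\big\{(u,v):\ u\in\check a+M\{t_1,\dots,t_m\}^{d-1},\ H_{a,z}(u,v)=0\big\}.
\end{align*}
The number of pairs $(a,z)$ is $N=A^{(d-1)D}|Z|$, which gives (i).

\smallskip
3) \emph{Avoidance.} Let $(u,v)\in Y_{a,z}$ and $(a',z')\ne(a,z)$. Then
$$
\Delta:=H_{a',z'}(u,v)=2(\hat a-\hat a')\cdot u+(|a'|^2-|a|^2)\vartheta^{D-1}+z-z'
$$
belongs to $\mathcal{O}$, and
$$
\pi(\Delta)\equiv2\langle a-a',a\rangle+|a'|^2-|a|^2=|a-a'|^2\pmod M.
$$
If $a\ne a'$, then $0<|a-a'|^2<M$, so $\Delta\ne0$. If $a=a'$, then $\Delta=z-z'\ne0$. Moreover $|\hat a_i-\hat a'_i|_*\le KA$ and $|u_i|_*\le KA+M\rho\le KA^2$, so $|\Delta|_*\le KA^3$. By \eqref{eq:liouville},
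$$
|\Delta|\ge A^{-3(D-1)}/K.
$$

4) \emph{Rescaling.} For a constant $K_3$, all the points satisfy $|u_i|\le K_3mA^2$ and $|v|\le K_3mA^3$. Pass to the coordinates $(u/(K_3mA^2),v/(K_3mA^3))$. Let the $X_k$ be the images of the sets $Y_{a,z}$, and let the $\ell_k$ be the functions $H_{a,z}/(mA^3)$ in the new coordinates. Their coefficients are bounded, since $|\hat a_i|\le KA$ and $|z|\le mA^3$. Distinct points of $Y_{a,z}$ differ by at least $M\rho$ in some $u_i$, which gives (ii). Step~3 gives (iii).
\end{proof}

\subsection{Fat-shattering Dimension}

\begin{theorem}\label{theo:lower}
Let $s>2$ and $\eta>0$. For all $C$ and all $\gamma\le C^{-s(1-\kl)}/K$,
\begin{align}
\nu(\gamma)\ge C^{\kl-\eta}\gamma^{-d/s}/K.\label{eq:lower}
\end{align}
Moreover, for all $s>0$, all $C$ and all $\gamma\le1/K$,
\begin{align}
\nu(\gamma)\ge\max\big(\gamma^{-d/s},\min(C,\gamma^{-d/2})\big)/K.\label{eq:easy}
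\end{align}
\end{theorem}
\begin{proof}
Fix an integer $D\ge\max(2,1/\eta)$. Put $m(A)=\lceil A^{6D/(s-2)}\rceil$, and let $A$ be the largest integer with $2m(A)A^{(d+2)D}\le C$. The value $A=1$ qualifies. Write $m=m(A)$. Then $C\asymp A^{(d+2)D+6D/(s-2)}$, and hence
$$
A^{(d+2)D}\asymp C^{\kl},\qquad m\asymp C^{1-\kl}.
$$
Also $A^2\le C^{1/D}\le C^\eta$. Take the configuration of Lemma~\ref{lem:field}. It has $2N\le C$. Since $A^{6D}\le m^{s-2}$, property (iii) gives $\ell_j^2\ge B^{-2}m^{-s}$ on $X_k$ for $j\ne k$. So Lemma~\ref{lem:transfer} applies, with
$$
\frac1{m^d}\sum_k|X_k|=\frac Nm\ge\frac{A^{(d+2)D-2}}B\ge\frac{C^{\kl-\eta}}K.
$$
This proves \eqref{eq:lower}.

The first term of \eqref{eq:easy} is Lemma~\ref{lem:transfer} with $N=B=m=1$, $\ell_1=0$ and $X_1=\{0\}$. For the second, fix a small constant $c>0$. Choose $N\ge\min(C,\gamma^{-d/2})/K$ points $x_k\in[0,1]^d$, with $2N\le C$, such that $c|x_j-x_k|^2\ge2\gamma$ for $j\ne k$. Given $\beta\in\{0,1\}^N$, use the affine scores
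$$
g_{k,e}(x)=c\big(|x|^2-|x-x_k|^2\big)+2\gamma\,\mathbf{1}\{\beta_k=e\},
$$
and give the other categories the score $-1$. For small $c$ and $\gamma$, all scores lie in $\Hs$, and the category $(k,\beta_k)$ has margin at least $\gamma$ at $x_k$.
\end{proof}

We can now say how far the decomposition can be improved. Let $\kappa(d,s)$ be the infimum of the numbers $\kappa\ge0$ for which $d_{\FG}(\epsilon)/(C^\kappa\epsilon^{-d/s})$ is bounded over all $C\ge3$ and $0<2\epsilon\le\gamma\le1$. Combining Corollary~\ref{cor:free}, Theorems~\ref{theo:upper} and~\ref{theo:lower}, and \eqref{eq:nu} gives the following.

\begin{corollary}\label{cor:main}
In (a) and (b), let $0<2\epsilon\le\gamma\le1$ and $\epsilon\le1/K$.
\begin{itemize}
\item[(a)] If $s\le2$, then $d_{\FG}(\epsilon)\asymp\epsilon^{-d/s}$ uniformly in $C$. In particular $\kappa(d,s)=0$.
\item[(b)] If $s>2$ and $C\ge\epsilon^{-d/2}$, then $d_{\FG}(\epsilon)\asymp\epsilon^{-d/2}$.
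\item[(c)] If $s>2$, then $\kl\le\kappa(d,s)\le\ku$. In particular $\kappa(1,s)=1-2/s$, $1-2/s<\kappa(d,s)<1$ for $d\ge2$, and $\kappa(d,s)\to1$ as $d\to\infty$.
\end{itemize}
\end{corollary}

Both $\ku/\kl$ and $(1-\kl)/(1-\ku)$ are less than $3$. So (c) determines the exponent, and also its distance from one, within a factor of three for all $d$ and all $s>2$.

\begin{remark}
For $d=1$ and $s>2$, the ranges of \eqref{eq:line} and \eqref{eq:easy} cover all values of $C$. For $2\epsilon\le\gamma$ and $\epsilon\le1/K$, the ratio of $d_{\FG}(\epsilon)$ to $\min(C^{1-2/s}\epsilon^{-1/s},\epsilon^{-1/2})$ therefore lies between $1/K$ and $KC^\eta$. In every dimension, \eqref{eq:red-fat} transfers the lower bounds to the metric entropy of $\MC$, so (c) also holds for the exponent of $C$ in the entropy of maxima of $C$ functions from $\Hs$.
\end{remark}

\subsection{Sample Complexity}

Let $n(\epsilon,\delta)$ be the least sample size from which on, for every distribution $P$,
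$$
P^n\Big(\sup_{g\in\mathcal{G}}\big(L_\gamma(g)-L_{\gamma,n}(g)\big)>\epsilon\Big)\le\delta.
$$
This is the quantity estimated in Theorem~4 of \cite{Mus20}. The supremum is measurable because $\Hs$ is separable in the supremum norm.

\begin{theorem}\label{theo:sample}
Let $\epsilon,\delta\in(0,1)$, $\gamma\in(0,1]$ and $\eta>0$. Then
\begin{align*}
n(\epsilon,\delta)&\le\frac K{\epsilon^2}\Big((\epsilon\gamma)^{-d/\min(s,2)}\ln\frac2\epsilon+\ln\frac2\delta\Big)&&\text{for }s>0,\\
n(\epsilon,\delta)&\le\frac K{\epsilon^2}\Big(C^{\ku+\eta}(\epsilon\gamma)^{-d/s}+\ln\frac2\delta\Big)&&\text{for }s>2.
\end{align*}
Conversely, $n(\epsilon,\delta)\ge\nu(\gamma)/2$ if $\epsilon<1/2$. Furthermore, if $1\le n\le\nu(\gamma)/2$, then for every learning rule there is a distribution with $\min_{g\in\mathcal{G}}L_\gamma(g)=0$ under which the rule, trained on $n$ examples, has expected classification error at least $1/4$.
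\end{theorem}
\begin{proof}
Let $\cN_1$ be the largest proper covering number of $\FG$ at scale $\epsilon\gamma/8$ in an empirical $L_1$-norm on $2n$ points. By Theorem~1 of \cite{Mus20}, for $n>2/\epsilon^2$ the probability above is at most $2\cN_1\exp(-n\epsilon^2/32)$. The theorem of Mendelson and Vershynin \cite{MenVer03}, applied to a class with values in $[0,\gamma]$, gives $\ln\cN_1\le Kd_{\FG}(c\epsilon\gamma)\ln(2/\epsilon)$ for an absolute constant $c>0$. Corollary~\ref{cor:free} then yields the first bound. Also $\cN_1\le\cN(\epsilon\gamma/17,\FG)$, so Theorem~\ref{theo:upper} yields the second.

For the converse, take the $\nu(\gamma)$ points and labels from the definition of $\nu$, and let $P_\beta$ be uniform on the pairs $(x_i,y_i^{\beta_i})$. Under each $P_\beta$, some $g$ has $L_\gamma(g)=0$. A sample of size $n\le\nu(\gamma)/2$ misses at least half of the points. A classifier that realizes $\beta$ on the sample and the opposite labels elsewhere has $L_{\gamma,n}=0$ and $L_\gamma\ge1/2$. This gives the bound on $n(\epsilon,\delta)$. Finally, if $\beta$ is uniformly random, any rule errs with probability at least $1/2$ at each point outside the sample. Its expected error is then at least $1/4$ on average over $\beta$, and hence for some $\beta$.
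\end{proof}

Fix $\epsilon<1/2$ and $\delta$. For $s\le2$ and small $\gamma$, the sample complexity is of order $\gamma^{-d/s}$ for any number of categories. For $s>2$ and $\gamma\le C^{-s(1-\kl)}/K$, it lies between constant multiples of $C^{\kl-\eta}\gamma^{-d/s}$ and $C^{\ku+\eta}\gamma^{-d/s}$.

\section{Conclusions}\label{sec:conclusions}

We examined how much regularity of the scores can improve the $O(C\ln^2C)$ dependency obtained in \cite{Mus20}. Up to two derivatives, the number of categories affects neither the order of the fat-shattering dimension nor that of the sample complexity at fixed accuracy. Beyond two derivatives, the better rate $\epsilon^{-d/s}$ of a single score class passes to the classifier only at the price of a power of $C$. This power is always less than one, and its distance from one is of order $1/(1+d(s-2))$. So the linear dependency can always be improved for H\"older scores, but by very little in high dimension.

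Two questions remain. The first is the exact value of $\kappa(d,s)$ for $d\ge2$ and $s>2$. Already for $d=2$ and $s=3$ we only know that $2/5\le\kappa\le1/2$. By Lemma~\ref{lem:transfer}, any better upper bound must limit the number of hyperplanes that can carry well-spread private points, so incidence estimates like those of \cite{CohPohZak25} are likely to be relevant. The second question is whether the factor $C^\eta$ in Theorem~\ref{theo:upper} can be removed on the line, where the lower bound \eqref{eq:line} has no such loss.

\end{document}
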